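# A Short Proof of the Existence Theorem for Flows With Set-Constraints

Claude

*Autonomous unpublished manuscript*

Hassin extended Hoffman's circulation theorem to networks in which the sets of arcs leaving each node have submodular upper bounds and supermodular lower bounds, linked by a cross inequality. We prove this theorem by an induction that fixes the flow on one arc at a time, each step using one submodular inequality. The bounds are taken to vanish on the empty set. The circulation obtained is non-negative when the lower bounds are non-negative, and integral when all bounds are integral.

## I. INTRODUCTION

The central result of Hassin's paper on flows with set-constraints [9, Theorem 1] states that, for suitably related upper and lower bounds, a feasible circulation exists exactly when no cut is forced to take in more than it can send out. The original proof takes an integral dual solution of an auxiliary linear program, uncrosses two families of sets, and regroups the terms by levels of the node variables. Later approaches go through the general theory of submodular flows.

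The proof below puts all the constraints, including conservation of flow, into one submodular function on the nodes and arcs. The flows can then be chosen in any order, and no choice is ever revised. Each flow has to lie above certain numbers and below certain others, and submodularity shows that there is room for it. The proof uses no duality or separation theorem, greedy algorithm, augmenting path or tight set, and it relies on no earlier result.

Sec. II gives the definitions and identifies the ideas taken from earlier work. Sec. III contains the whole proof. Sec. IV, included for completeness, deduces Hassin's optimality criterion for polymatroid bounds on outgoing flows [9, Theorem 2].

## II. NOTATION AND TERMINOLOGY

A real function $f$ on the subsets of a finite set is *submodular* if

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad\forall X,Y.$$

It is *supermodular* if $-f$ is submodular, and *modular* if it is both. The symbol $[p\in X]$ equals 1 if $p\in X$ and 0 otherwise; it is a modular function of $X$.

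As in [6], we call $(k,d)$ a *strong pair* if $k$ is submodular, $d$ is supermodular, $k(\emptyset)=d(\emptyset)=0$, and

$$k(S)-d(T)\ge k(S-T)-d(T-S)\qquad\forall S,T.\tag{1}$$

Let $(N,A)$ be a finite directed network, and let $A_i$ be the set of arcs leaving node $i$. For $x\in R^A$ and $S\subseteq A$ put $x(S)=\sum_{e\in S}x_e$. For $M\subseteq N$, let $x(i,M)$ be the total flow from $i$ to $M$, and $x(M,i)$ the total flow from $M$ to $i$. The vector $x$ is a *circulation* if $x(N,i)=x(i,N)$ for all $i$.

Each node $i$ has a strong pair $(k_i,d_i)$ on the subsets of $A_i$, and the set-constraints are

$$d_i(S)\le x(S)\le k_i(S)\qquad\forall i\in N,\ S\subseteq A_i.\tag{2}$$

We write $k(i,M)$ and $d(i,M)$ for the values of $k_i$ and $d_i$ on the set of arcs from $i$ to $M$. The notation of [9] is recovered by taking all arcs $(i,j)$ with $i\ne j$ and identifying $A_i$ with $N-i$.

Two conventions are tacit in [9]. The first is that the bounds vanish on $\emptyset$. The second is that the lower bounds are non-negative, which is needed for the conclusion $x\ge0$. Indeed, two opposite arcs with all bounds equal to $-1$ satisfy the cut condition, but admit no non-negative flow. We allow bounds of either sign and state non-negativity separately.

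Theorem 1 below contains Hoffman's theorem [10] as the case of modular bounds; see also [8]. Lawler and Martel [11] studied polymatroid capacities independently, using augmenting paths. Chekuri et al. [1] gave dual proofs of the corresponding max-flow min-cut theorem through the Lovász extension. Such networks can be reduced to the submodular flows of Edmonds and Giles [2] (see [6] and [14, Sec. 60.3b]), for which Frank [4] proved a feasibility theorem. That theorem can be obtained from Hoffman's theorem and the discrete separation theorem [3], a route followed for measurable spaces in [15]. For integer data it can be approached through sums of jump systems [12]. It also has an inductive proof, which tightens the capacities of one arc at a time (see [5]).

This last argument is the closest to ours, and the statements of our two lemmas are known. Lemma 1 is essentially Frank's feasibility theorem with all capacities infinite. Lemma 2 is Fujishige's device [7] of encoding a strong pair by one submodular function with an extra element. Choosing a number between a maximum and a minimum is the basic step of Fourier–Motzkin elimination and of the Hahn–Banach theorem, which Lovász [13] applies to separate set functions. What we offer is the direct proof assembled from these ideas. Once the bounds are inside the submodular function, no arc capacities remain, and the induction step reduces to the single line (3).

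## III. THE EXISTENCE THEOREM

**Lemma 1.** Let $f$ be a submodular function on the subsets of a finite set $W$. For $t=1,\dots,m$, let $p_t,q_t\in W$ and $\delta_t(X)=[p_t\in X]-[q_t\in X]$. Suppose that $f(X)\ge0$ whenever $\delta_1(X)=\dots=\delta_m(X)=0$. Then there are numbers $x_1,\dots,x_m$, integers if $f$ is integer valued, such that

$$\sum_{t=1}^m x_t\,\delta_t(X)\le f(X)\qquad\forall X\subseteq W.$$

*Proof:* We use induction on $m$, the case $m=0$ being the hypothesis. Let $L$ be the family of sets on which $\delta_1,\dots,\delta_{m-1}$ vanish. It is closed under union and intersection.

Suppose $X,Y\in L$, $\delta_m(X)=1$ and $\delta_m(Y)=-1$. Then $X\cup Y$ contains both $p_m$ and $q_m$, and $X\cap Y$ contains neither. The hypothesis applies to these two sets, so

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\ge0.\tag{3}$$

Let $x_m$ be the least value of $f(X)$ over $X\in L$ with $\delta_m(X)=1$, or a sufficiently large integer if there is no such $X$. By (3), $f(Y)+x_m\ge0$ for every $Y\in L$ with $\delta_m(Y)=-1$. Hence $f-x_m\delta_m$ is non-negative on all of $L$. It is submodular because $\delta_m$ is modular, and the induction hypothesis applied to it gives $x_1,\dots,x_{m-1}$. ∎

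**Lemma 2.** If $(k_i,d_i)$ is a strong pair, then the following function of $X\subseteq N\cup A$ is submodular:

$$f_i(X)=\begin{cases}k_i(A_i-X)&\text{if } i\in X,\\ -d_i(A_i\cap X)&\text{if } i\notin X.\end{cases}$$

*Proof:* If $i$ lies in both $X$ and $Y$, the required inequality is the submodularity of $k_i$. If it lies in neither, it is the supermodularity of $d_i$. If $i\in X-Y$, put $S=A_i-X$ and $T=A_i\cap Y$. Then by (1),

$$f_i(X)+f_i(Y)=k_i(S)-d_i(T)\ge k_i(S-T)-d_i(T-S)=f_i(X\cup Y)+f_i(X\cap Y).$$

The case $i\in Y-X$ is symmetric. ∎

**Theorem 1** (Hassin). Let $(k_i,d_i)$ be a strong pair for every $i\in N$. A circulation satisfying (2) exists if and only if

$$\sum_{i\in M}k(i,N-M)\ge\sum_{i\in N-M}d(i,M)\qquad\forall M\subseteq N.\tag{4}$$

It is non-negative if all $d_i$ are non-negative, and it can be chosen integral if all $k_i$ and $d_i$ are integer valued.

*Proof:* (a) In a circulation the flow leaving $M$ equals the flow entering $M$. Under (2), the former is at most the left side of (4) and the latter is at least the right side. So (4) is necessary.

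(b) Assume (4). By Lemma 2, $f=\sum_{i\in N}f_i$ is submodular on the subsets of $W=N\cup A$. Pair each arc $e=(i,j)$ with its head, that is, put

$$\delta_e(X)=[j\in X]-[e\in X].$$

If every $\delta_e(X)$ is zero, then $X$ consists of a set $M$ of nodes and all the arcs with head in $M$. In that case $f(X)$ is the left side of (4) minus the right side, so $f(X)\ge0$. Lemma 1 now gives $x\in R^A$, integral if the bounds are, such that $\sum_e x_e\delta_e(X)\le f(X)$ for all $X\subseteq W$.

For $i\in N$ and $S\subseteq A_i$, three choices of $X$ yield

$$\begin{aligned}
X&=W-S: & x(S)&\le k_i(S),\\
X&=S: & -x(S)&\le -d_i(S),\\
X&=\{i\}\cup A_i: & x(N,i)-x(i,N)&\le0.
\end{aligned}$$

The first two lines are (2). The left sides in the third line sum to zero over $i\in N$, so each of them is zero and $x$ is a circulation. Finally, if $d_i\ge0$ then $x_e\ge d_i(\{e\})\ge0$ for $e\in A_i$. ∎

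**Example.** Take nodes $1,2,3$ and arcs $(1,2),(1,3),(2,1),(3,1)$, with bounds

$$0\le x_{12},\,x_{13}\le2,\qquad 0\le x_{12}+x_{13}\le3,\qquad 1\le x_{21}\le5,\qquad 2\le x_{31}\le5.$$

Treat $e=(1,2)$ first. The four sets of $L$ with $\delta_e=1$ have node parts $\{2\},\{1,2\},\{2,3\},N$, and $f$ takes the values $5,1,10,2$ on them. Thus $x_{12}=1$. The four sets with $\delta_e=-1$ have node parts $\emptyset,\{1\},\{3\},\{1,3\}$ and values $0,-1,5,-1$. All of these are at least $-x_{12}$, as (3) guarantees.

**Remark.** It is useful to compare this with the two shortest alternatives known to us. Both need a step like Lemma 2 to handle the cross inequality. The induction with capacities also needs an identity for the slack of cuts, with a correction term for the arcs between $X-Y$ and $Y-X$, and an extremal choice of capacities that produces two tight sets. The convexity argument also needs the feasibility of greedy vectors, a summation over level sets and a separating hyperplane, and by itself it does not give integrality. In each case the additional work is replaced here by (3).

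## IV. THE OPTIMALITY CRITERION

The deduction in this section follows that of [9], with the supporting facts proved in place. As in Theorem 2 of that paper, only outgoing flows are bounded.

Let $r_i$ be a nondecreasing submodular function on the subsets of $A_i$, with $r_i(\emptyset)=0$. Call a circulation $x$ *feasible* if $x\ge0$ and $x(S)\le r_i(S)$ for all $i$ and all $S\subseteq A_i$. The problem is to maximize $\sum_e c_ex_e$ over feasible circulations.

Given $u\in R^N$, put $v_e=c_e-u_i+u_j$ for $e=(i,j)$, and

$$D_i(\theta)=\{e\in A_i:v_e\ge\theta\},\qquad B_i(\theta)=\{e\in A_i:v_e>\theta\}.$$

The dual objective of [9, eq. (11)], summed over the nodes, is

$$z(u)=\sum_{i\in N}\int_0^\infty r_i(D_i(\theta))\,d\theta.\tag{5}$$

A set $M\subseteq N$ is *improving* if adding $\epsilon$ to every $u_i$, $i\in M$, lowers $z$ for all sufficiently small $\epsilon>0$.

**Theorem 2** (Hassin). With the $r_i$ as above, $u$ minimizes $z$ if and only if there is no improving set. In that case $z(u)$ is the maximum value of a feasible circulation.

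*Proof:* A minimizer clearly has no improving set. For any $u$ and any feasible circulation $x$,

$$\sum_e c_ex_e=\sum_e v_ex_e\le\sum_e\max(v_e,0)\,x_e=\sum_i\int_0^\infty x(D_i(\theta))\,d\theta\le z(u).\tag{6}$$

It is therefore enough to attain equality in (6) when no improving set exists.

(i) Fix $i$, and drop it from $r$, $B$ and $D$. For $S\subseteq A_i$ put

$$g_\theta(S)=r\big(B(\theta)\cup(S\cap D(\theta))\big)-r(B(\theta)).$$

This function is nondecreasing and submodular, and it is identically zero unless $\theta$ is one of the $v_e$. Define

$$g=\sum_{\theta>0}g_\theta,\qquad k_i=g+g_0,\qquad d_i(S)=g(A_i)-g(A_i-S).$$

Then $k_i$ is submodular, $d_i$ is supermodular and non-negative, and both vanish on $\emptyset$. Adding $g_0(S)\ge g_0(S-T)$ to the submodular inequality for $g$ on $S$ and $A_i-T$ gives (1). So $(k_i,d_i)$ is a strong pair.

(ii) Raising $v$ by a small $\epsilon$ on $S$ changes the level set just above each value $\theta$ of $v$ from $B(\theta)$ to $B(\theta)\cup(S\cap D(\theta))$. The $i$th integral in (5) therefore grows by $\epsilon k_i(S)$. Lowering $v$ by $\epsilon$ on $S$ changes the level set just below $\theta$ from $D(\theta)$ to $B(\theta)\cup(D(\theta)-S)$, and the integral falls by $\epsilon d_i(S)$.

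Consequently, raising $u$ by $\epsilon$ on $N-M$ changes $z$ by $\epsilon$ times the left side of (4) minus $\epsilon$ times the right side. As no set is improving, (4) holds. Theorem 1 gives a circulation $x\ge0$ satisfying (2).

(iii) By submodularity, $g_\theta(S)\le r(S\cap D(\theta))-r(S\cap B(\theta))$. These bounds telescope over $\theta\ge0$, so

$$x(S)\le k_i(S)\le r(S\cap D(0))\le r(S),$$

and $x$ is feasible. If $e\in A_i$ and $v_e<0$, then $k_i(\{e\})=0$ and hence $x_e=0$. For $\tau>0$,

$$x(D(\tau))\ge d_i(D(\tau))=\sum_{\theta\ge\tau}\big[r(D(\theta))-r(B(\theta))\big]=r(D(\tau)).$$

Thus both inequalities in (6) are equalities. ∎
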